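# Worst-Case Excitation of Perturbations Selected from Random Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Some learning-based fine-tuning algorithms draw several random perturbations of the $n$ controller parameters and apply the one that a learned model prefers. The applied perturbations must also supply the excitation needed for learning, but they are no longer independent.

In this paper, we determine how much excitation the worst causal selection rule can destroy. Each step offers $K$ independent candidates with i.i.d. zero-mean, unit-variance subgaussian entries, such as random signs. For fixed $K$ and $q$, we obtain an exact formula for the worst-case exponent, as $n\to\infty$, of the least singular value of $n+q-1$ selected perturbations. With two candidates, every rule retains the order $n^{-1/2}$ of independent perturbations. With three candidates and $n$ steps, the worst case is $n^{-\sqrt3/\pi+o(1)}$. For $K\ge3$, the loss in the exponent decays geometrically in $q$ but never vanishes. For sign candidates, arbitrary $K$ and $W\ge n$ steps, with $W$ at most polynomial in $n$, the largest probability of rank deficiency is $(1-2^{-K})^W+o(1)$.

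**Index Terms**—Adaptive Fine-Tuning, Candidate Perturbations, Persistence of Excitation, Least Singular Value, Power of Choice

## I. INTRODUCTION

When a control system is tuned during operation, every change of its parameters has two purposes: it should improve performance, and it should produce informative data. Independent random perturbations, as used in simultaneous perturbation methods [3], serve the second purpose at the expense of the first. The Candidate Perturbation (CP) principle of [1], [2] attempts to serve both. Several random perturbations are generated, a learned model evaluates them, and only the preferred one is applied.

Kosmatopoulos and Kouvelas [1] require the matrix of *candidates* to have a bounded inverse [1, eq. (1.1)], and they credit the CP-phase with providing Persistence of Excitation [1, Remark 2]. The estimator, however, receives data only from the *selected* perturbations. This raises the following question: **how many candidates can be offered before the selection is able to spoil the excitation, and how large can the damage be?**

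To the best of our knowledge, the existing results do not answer it:

- For a square matrix with i.i.d. subgaussian entries, the least singular value has order $n^{-1/2}$ [4], [5]; see [6] for recent work on sign matrices. This is the case of one candidate.
- Martingale small-ball methods [7] allow dependent regressors, but require the number of samples to be at least a large multiple of the dimension.
- Adaptive choices can be embedded in a larger independent sample [8]. Here one would have to control all square submatrices of a $Kn\times n$ matrix. For Gaussian and related entries, the worst of these is exponentially ill-conditioned [9], [10].
- Rows selected by pivoting have been analyzed in the study of Gaussian elimination [11], [12]. These analyses concern specific rules.

In this paper, we find the worst case over all causal rules. The key idea is to compare two growth rates. When $m$ rows of a square matrix are still missing, the largest squared inverse singular values are normally of order $n/m^2$. They therefore grow at rate $2$ in the time variable $\ln(n/m)$. A direction favoured by the rule grows at rate $E\max_{j\le K}g_j^2$, where the $g_j$ are independent standard Gaussians. This rate is below $2$ for $K=2$ and above $2$ for $K=3$. For longer windows several directions must be favoured in succession, which leads to a min-max problem.

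The selection model is in the tradition of the "power of choice" [13]. Our potentials with a moving level are inspired by [14], [15], and our rank argument adapts the row-by-row method of Komlós [16].

### A. Notations

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_F$ for the Frobenius norm, and $|\cdot|_\infty$ for the maximum norm. Eigenvalues $\lambda_i$ are listed in decreasing order, and inequalities between symmetric matrices are in the semidefinite sense. We set $\ell=\ln n$ and $L=\ell^4$.

The positive constants $c,C$ may change from line to line. They depend only on $K$, $q$ and the law of the entries, unless a subscript indicates otherwise. The abbreviation w.h.p. means "with probability tending to one as $n\to\infty$, uniformly over all selection rules".

### B. Probabilistic Tools

Let $x\in\mathbb R^n$ have independent zero-mean, unit-variance entries with uniformly bounded subgaussian norms. We use the following known facts.

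- **(P1)** (Hanson–Wright [17].) For $F\ge0$ and $t>0$, with probability at least $1-2e^{-t}$,
$$|x^TFx-\operatorname{tr}F|\le C\big(\sqrt{t|F|\operatorname{tr}F}+t|F|\big).$$
- **(P2)** (Paley–Zygmund; Berry–Esseen.) For a unit vector $v$,
$$\Pr(\langle v,x\rangle^2\ge1/2)\ge c,\qquad \Pr(|\langle v,x\rangle|\le t)\le t+C|v|_\infty .$$
- **(P3)** (Lindeberg.) Suppose that $|y_i|\le1$ and $|y_i|_\infty\to0$ for $i\le q$, and that the Gram matrix of the $y_i$ converges. Then $(\langle y_i,x\rangle)_{i\le q}$ converges in law to a centered Gaussian vector with that covariance. Fourth moments are bounded, so expectations also converge for functions of at most quadratic growth that are almost surely continuous under the limit law. The same holds for $K$ independent copies.
- **(P4)** A uniform sign vector lies in a given subspace of codimension $m$ with probability at most $2^{-m}$ [18]. It is orthogonal to a given vector with $t\geq1$ nonzero entries with probability at most $2^{-t}\binom{t}{\lfloor t/2\rfloor}\le t^{-1/2}$ [19].

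## II. PROBLEM FORMULATION: EXCITATION AFTER SELECTION

At step $k$, candidates $x_k^{(1)},\dots,x_k^{(K)}\in\mathbb R^n$ are generated. An index $j_k$ is selected, and the parameters are changed by
$$\Delta\theta_k=\pm\alpha x_k,\qquad x_k=x_k^{(j_k)} .$$
Our analysis uses two assumptions.

- **(A1)** All entries of all candidates are i.i.d. Their law is subgaussian, has mean zero and variance one, and does not depend on $n$.
- **(A2)** There is a filtration $(\mathcal G_k)$ such that the candidates of step $k$ are independent of $\mathcal G_{k-1}$, while they and $j_k$ are $\mathcal G_k$-measurable.

Thus the rule may use the current candidates, all past measurements and any learned model, but not future candidates. Uniform signs give perturbations in $\{-\alpha,\alpha\}^n$, as in [1].

Let $A_k$ have rows $x_1^T,\dots,x_k^T$. For a window of $W\ge n$ steps, define
$$\Xi_W=\Big(\min_{|v|=1}|A_Wv|\Big)^{-1}\in(0,\infty]. \tag{2.1}$$
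The signs in $\Delta\theta_k$ do not affect this quantity. For $W=n$, it is the best constant in [1, eq. (1.1)] for the selected perturbations. If the measured performance changes are $\langle\nabla J,\Delta\theta_k\rangle+e_k$, then the least-squares estimate of $\nabla J$ has error at most $\Xi_W|e|/\alpha$, with equality for some $e\neq0$.

Our problem is to find how large $\Xi_W$ can be under (A1) and (A2).

*Remark 1:* The assumptions cover any one prescribed window of CP steps within a longer run. Other steps can be absorbed into the filtration and are not counted in $A_W$. We study the perturbation matrix itself, which is the regressor matrix of a linear model. We make no claim about the matrix of neuron outputs used in [1].

## III. THE EXTREMAL SELECTION RULE

This section defines the exponent and a rule that attains it. Let $g_{ij}$ be independent standard Gaussians, and let $\mathcal S_q=\{p\in\mathbb R^q:p_i\ge0,\ \sum_ip_i=1\}$. Set $\Phi_0=0$ and
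$$\Phi_r(p)=E\max_{j\le K}\sum_{i=1}^rp_i(g_{ij}^2-2),\qquad H=H(K,q)=\min_{p\in\mathcal S_q}\ \max_{0\le r\le q}\Phi_r(p). \tag{3.1}$$

**1) Updating the inverse.** Suppose that $A=A_k$ has full row rank, and put $m=n-k$. Let $P$ be the orthogonal projector onto $\ker A$, and define
$$R=\big(A^+(A^+)^T\big)^{1/2},\qquad \mu_i=\lambda_i(R^2).$$
For $k=0$, we take $P=I$ and $R=0$. Append further rows $X$ with $XPX^T$ invertible, and mark the new quantities by primes. Put
$$D=PX^T(XPX^T)^{-1},\qquad \Pi=I-DX .$$
The matrix $[\Pi A^+,\ D]$ is a right inverse of $A'$ with columns in the row space of $A'$. It therefore equals $A'^+$ (cf. [20]), and
$$R'^2=\Pi R^2\Pi^T+DD^T,\qquad D^TD=(XPX^T)^{-1}. \tag{3.2}$$
For every $Z$ with $PZ=0$, direct multiplication gives $P'\Pi Z=0$ and
$$A'\Pi Z=\begin{bmatrix}AZ\\0\end{bmatrix},\qquad (\Pi Z)^T\Pi Z=Z^TZ+(XZ)^T(XPX^T)^{-1}XZ. \tag{3.3}$$
Taking $Z=R$ shows that $\mu_i'\ge\mu_i$.

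**2) Blocks.** Fix a sufficiently small constant $\varepsilon>0$. Define
$$k_0=0,\qquad m_s=n-k_s,\qquad k_{s+1}=k_s+\lfloor\varepsilon m_s\rfloor,\qquad \varepsilon_s=\ln(m_s/m_{s+1}).$$
Block $s$ consists of steps $k_s+1,\dots,k_{s+1}$. Let $s_0=\lceil\sqrt\ell\,\rceil$, and let $\bar s$ be the first $s$ with $m_s\le2\ell^{10}$. Then
$$m_{\bar s}\ge\ell^{10},\qquad \sum_{s<2s_0}\varepsilon_s=o(\ell),\qquad \sum_{s<\bar s}\varepsilon_s=\ell-o(\ell).$$

**3) Phase lengths.** Suppose that $H>0$, and let $p$ attain the minimum in (3.1). If $\Phi_r(p)=H$, then $(p_1,\dots,p_r)\ne0$, so the maximizing index $j(r)$ in $\Phi_r(p)$ is almost surely unique. Hence $\Phi_r$ is differentiable at $p$, with
$$\partial_i\Phi_r(p)=v_{ri}-2,\qquad v_{ri}=E\,g_{i,j(r)}^2\qquad(i\le r).$$
The optimality condition for a maximum of convex functions gives $\tau\in\mathcal S_q$, supported on these $r$, such that
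$$\Big\langle\sum_r\tau_r\nabla\Phi_r(p),\,p'-p\Big\rangle\ge0\qquad\text{for all }p'\in\mathcal S_q .$$
By homogeneity, $\langle\nabla\Phi_r(p),p\rangle=H$. Taking for $p'$ the vertices of $\mathcal S_q$, we obtain
$$\sum_{r\ge i}\tau_r(v_{ri}-2)\ge H,\qquad i=1,\dots,q. \tag{3.4}$$
Divide the blocks $2s_0\le s<\bar s$ into $q$ consecutive phases, so that the $\varepsilon_s$ of phase $r$ sum to $\tau_r\ell+o(\ell)$. A phase with $\tau_r=0$ contains no blocks.

**4) The rule.** The rule maintains a matrix $Z$, initially empty, with orthogonal columns $z_i$.

- At the start of phase $r$, append a column $z_r$ with $|z_r|^2=n/(10m^2)$. Choose it in the span of the first $q$ eigenvectors of $R^2$ and orthogonal to the existing columns.
- Throughout a block $s$ of phase $r$, keep $u_i=z_i/|z_i|$ fixed and select
$$j_k\in\arg\max_j\sum_{i\le r}p_i\langle u_i,x_k^{(j)}\rangle^2. \tag{3.5}$$
- At the end of the block, replace $Z$ by $\Pi ZO$. The orthogonal matrix $O$ is chosen so that the new columns are orthogonal, with lengths ordered like the numbers $|z_i|^2e^{\varepsilon_sv_{ri}}$.

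The rule selects the first candidate outside the phases, after any of these operations proves impossible, and at all steps if $H=0$.

## IV. MAIN RESULTS

**Theorem 1:** *Let (A1) and (A2) hold. Fix $K,q\ge1$ and $\eta>0$, and set $W=n+q-1$ and $\gamma=(1+H(K,q))/2$. Then:*

*(a) Every selection rule satisfies $\Xi_W\le n^{\gamma+\eta}$ w.h.p.*

*(b) For sufficiently small $\varepsilon$, the rule of Section III satisfies $\Xi_W\ge n^{\gamma-\eta}$ with probability tending to one.*

*Proof:* See Appendix B. ∎

For two candidates the bound holds up to a constant factor.

**Theorem 2:** *Let (A1) and (A2) hold with $K\le2$. For every $\delta>0$ there is $C_\delta$ such that, for all large $n$ and every selection rule,*
$$\Pr\big(\Xi_n\le C_\delta\sqrt n\big)\ge1-\delta .$$

The next theorem allows the number of candidates to grow.

**Theorem 3:** *Let (A1) and (A2) hold with uniform sign entries. Let $K=K(n)\ge1$ be arbitrary, and let $n\le W\le n^d$ for a fixed $d$. Then*
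$$\sup_{\text{rules}}\Pr(\operatorname{rank}A_W<n)=(1-2^{-K})^W+o(1).$$

*Proofs:* See Appendix C. ∎

It remains to describe the exponent.

**Proposition 1:** *If $K\le2$, then $H(K,q)=0$. If $K\ge3$, then*
$$H(K,1)=E\max_{j\le K}g_{1j}^2-2\ \ge\ H(3,1)=\frac{2\sqrt3}{\pi}-1>0,$$
*and there are $\lambda\in(0,1)$ and $c_K,C_K>0$, depending only on $K$, such that $c_K\lambda^q\le H(K,q)\le C_K\lambda^q$ for all $q$.*

*Proof:* For $K\le2$, bound $\max_j\sum_{i\le r}p_ig_{ij}^2$ by the sum over $j$. This gives $\Phi_r\le0$.

Let $K\ge3$, and let $f$ and $F$ be the density and distribution function of $|g_{11}|$. Since $f'(t)=-tf(t)$, two integrations by parts give
$$E\max_{j\le K}g_{1j}^2=1+\tfrac12K(K-1)(K-2)\int_0^\infty f^3F^{K-3}\,dt. \tag{4.1}$$
For $K=3$ this equals $1+2\sqrt3/\pi$, which proves the statements on $H(K,1)$.

Now put $h(\lambda)=E\max_j\sum_{i\ge0}\lambda^i(g_{ij}^2-2)$. This function is continuous on $[0,1)$ and satisfies
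$$h(0)>0,\qquad h(\lambda)\le-\frac1{1-\lambda}+\sqrt{\frac{2K}{1-\lambda^2}} .$$
It therefore has a root $\lambda\in(0,1)$. For $p_i$ proportional to $\lambda^{q-i}$, we obtain
$$\Phi_r(p)\le\lambda^{q-r}\Big(h(\lambda)+\frac{2\lambda^r}{1-\lambda}\Big)=\frac{2\lambda^q}{1-\lambda},$$
which is the upper bound.

For the lower bound, let $j^*$ be the maximizing index in $h(\lambda)$, and set $d_i=Eg_{ij^*}^2-2$. Then $\sum_i\lambda^id_i=0$. Exchanging two weights leaves the expected maximum unchanged, so it cannot increase the expected sum at $j^*$. Hence $d_i$ is nonincreasing. Moreover, $d_i\to-1$: with probability tending to one, $j^*$ equals the maximizer of the first $i$ terms, which is independent of $(g_{ij})_j$.

It follows that the sums
$$D_u=\sum_{i\le u}\lambda^id_i=-\sum_{i>u}\lambda^id_i$$
are all positive and that $D_u/\lambda^u\to\lambda/(1-\lambda)$. Thus $D_u\ge c_K\lambda^u$. Relabelling the Gaussians and evaluating at $j^*$ gives $\Phi_r(p)\ge\sum_{i\le r}p_id_{r-i}$ for every $p\in\mathcal S_q$. Therefore
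$$\sum_{r=1}^q\lambda^r\Phi_r(p)\ge\sum_{i=1}^qp_i\lambda^iD_{q-i}\ge c_K\lambda^q ,$$
and $\max_r\Phi_r(p)\ge(1-\lambda)c_K\lambda^q$. ∎

Informally, the results identify two thresholds:

- The exponent of $\Xi_W$ can be changed as soon as three candidates are offered. No fixed number of additional experiments restores it, although the excess decays geometrically.
- For sign candidates, excitation can be destroyed completely at $K=\log_2W+O(1)$.

## V. EXAMPLES

*Square windows:* Theorem 1 and (4.1) give the following exponents for every law satisfying (A1).

**Table 1:** Worst-case exponent of $\Xi_n$.

| $K$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\gamma$ | $1/2$ | $1/2$ | $\sqrt3/\pi\approx0.551$ | $4/(\sqrt3\,\pi)\approx0.735$ |

For $q=1$, rule (3.5) maximizes $|\langle u_1,x_k^{(j)}\rangle|$. This is the CP choice of a linear model with gradient estimate $u_1$. The worst case is thus produced by ordinary greedy selection under an unfavourable sequence of gradient estimates. We do not claim that the estimator of [1] generates this sequence.

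*A linear performance index:* Let $J(\theta)=\theta_1+\theta_2$ be known exactly. The best sign candidate has equal first two entries whenever such a candidate is available. This happens at all $W$ steps with probability $(1-2^{-K})^W$, so perfect prediction attains the value in Theorem 3. If the candidates are instead $n$ linearly independent sign vectors, as in [1], at least one of them always has equal first two entries. The direction $(1,-1,0,\dots,0)$ is then never excited by these steps.

## VI. CONCLUSIONS

We have determined the worst-case excitation exponent for a fixed number of candidates and a fixed excess of the window length over the dimension. We have also found the number of sign candidates at which rank can be lost. Two candidates cost at most a constant factor on a square window, whatever model ranks them. With three or more, an equally strong guarantee must use properties of the particular selection rule.

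## APPENDIX A: TECHNICAL PROOFS

For a level $\rho>0$, define
$$Q(\rho)=R^2(\rho I+R^2)^{-1},\qquad N(\rho)=\operatorname{tr}Q(\rho),\qquad G(\rho)=(I+\rho A^TA)^{-1}=P+Q(\rho).$$
A subscript $k$ indicates the time. We also set $S_k=1+\sum_{i\ge q}\mu_i$.

**Lemma 1:** *Let $F\ge0$ be $\mathcal G_k$-measurable. Let the rows of $\tilde X$ be all the candidates of the next $b$ steps, and let $X$ consist of the selected ones. For $t\ge b$, with conditional probability at least $1-e^{-t}$,*
$$|\tilde XF\tilde X^T-(\operatorname{tr}F)I|\le C\big(\sqrt{t|F|\operatorname{tr}F}+t|F|\big),$$
*and the same bound holds for $X$.*

*Proof:* For a unit vector $a\in\mathbb R^{Kb}$, property (P1) applies to $\tilde X^Ta$. Use it with $Ct$ in place of $t$, and take a union bound over a $1/4$-net of at most $9^{Kb}$ points. The matrix associated with $X$ is a principal submatrix of the one associated with $\tilde X$. ∎

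The next lemma shows that selection has little effect on the bulk of the spectrum.

**Lemma 2:** *Let $\zeta_k=n/(L(n-k))$. W.h.p., for all $k\le n-\ell^{10}$, the matrix $A_k$ has full row rank and*
$$|N_k(\zeta_k)-Lk/n|\le L/10 .$$

*Proof:* We argue by induction on $k$, starting from $N_0=0$. Put $\zeta=\zeta_{k+1}$, $Q=Q_k(\zeta)$, $G=P+Q$ and $w=\operatorname{tr}(Q-Q^2)$. The induction hypothesis gives $w\le\operatorname{tr}Q\le2L$. By Lemma 1 with $b=1$ and $t=2\ell$, except with probability $3n^{-2}$ the next row $x$ satisfies
$$x^TPx=m+O(\sqrt{\ell m}),\qquad x^TQx=O(L),\qquad x^T(Q-Q^2)x=w+O(\sqrt{\ell L}).$$
In particular, the rank increases.

Using the Sherman–Morrison formula, the identity $G-G^2=Q-Q^2$ and $m\ge\ell^{10}$, we obtain
$$N_{k+1}(\zeta)-N_k(\zeta)=1-\frac{x^TG^2x}{\zeta^{-1}+x^TGx}=\frac{\zeta^{-1}+x^T(Q-Q^2)x}{\zeta^{-1}+x^TGx}=\frac Ln+\frac wm+O\Big(\frac{\sqrt{\ell L}}m\Big).$$
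Since $\zeta_k=(1-1/m)\zeta$, we also have $N_k(\zeta_k)-N_k(\zeta)=w/m+O(L/m^2)$. On subtraction the terms $w/m$ cancel. The accumulated error over all steps is $O(\ell\sqrt{\ell L})=o(L)$, which closes the induction. ∎

Fix $p\in\mathcal S_q$. At the start of block $s$, define the level and the potential
$$\rho_s=\varepsilon^{-6}n/m_s^2,\qquad V_s=\sum_{i\le q}p_i\ln(1+\mu_i/\rho_s).$$
For $y=(y_1,\dots,y_q)$ and fresh candidates $x^{(j)}$, let
$$\Psi(y)=E\max_{j\le K}\sum_ip_i\langle y_i,x^{(j)}\rangle^2 .$$

**Lemma 3:** *Suppose that, at the start of block $s$, $A$ has full row rank, $m\ge\varepsilon^{-6}$ and $N(\rho_s)\le3\varepsilon^6m$. Write $Q=Q(\rho_s)$ and $G=G(\rho_s)$, and let $X$ contain the rows selected in the block. With conditional probability at least $1-Ce^{-c\varepsilon^3m}$,*
$$|XPX^T/m-I|\le C\sqrt\varepsilon,\qquad |XGX^T|\le2m, \tag{A.1}$$
$$V_{s+1}-V_s\le\varepsilon_s\Big(\sup\Big[\Psi(y)-2\sum_ip_i\sigma_i\Big]+C\sqrt\varepsilon\Big). \tag{A.2}$$
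*The supremum is over $y_i\in\mathcal Y=\{Q^{1/2}a:|a|\le1\}$ and $1\ge\sigma_1\ge\dots\ge\sigma_q\ge0$ such that $\sigma_1\ge\mu_1/(\rho_{s+1}+\mu_1)$ and the Gram matrix of $y$ is within $C\varepsilon$ of $\operatorname{diag}(\sigma)$.*

*Proof:* Let $b=\lfloor\varepsilon m\rfloor$. Split $Q=Q_1+Q_2$ spectrally, where $Q_1$ carries the eigenvalues above $\varepsilon^2$. Then $\operatorname{rank}Q_1\le3\varepsilon^4m$. Lemma 1 with $t=b$, applied to $P$, $Q$ and $Q_2$, gives (A.1) and
$$|\tilde XQ^{1/2}|\le C\sqrt b,\qquad |\tilde XQ_2^{1/2}|\le C\varepsilon\sqrt b. \tag{A.3}$$

Let $\hat\Psi(y)$ be the average of $\max_j\sum_ip_i\langle y_i,x_k^{(j)}\rangle^2$ over the block. The summands are independent and do not involve the rule. Take an $\varepsilon$-net of the unit ball of $\operatorname{range}Q_1$ and map it by $Q^{1/2}$. The image has at most $\exp(3q\varepsilon^4m\ln(3/\varepsilon))$ tuples $\hat y$ of length $q$. By Bernstein's inequality for subexponential variables, each tuple satisfies $\hat\Psi(\hat y)\le\Psi(\hat y)+\varepsilon$ except with probability $e^{-c\varepsilon^2b}$. For small $\varepsilon$, the union bound is at most $e^{-c\varepsilon^3m}$.

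By (A.3), every $y\in\mathcal Y^q$ has such a tuple with $|y_i-\hat y_i|\le2\varepsilon$ and $|\tilde X(y_i-\hat y_i)|\le C\varepsilon\sqrt b$. The functions $\Psi^{1/2}$ and $\hat\Psi^{1/2}$ are seminorms, and $\Psi\le K$ on $\mathcal Y^q$. Hence
$$\frac1b\sum_ip_i|Xy_i|^2\le\hat\Psi(y)\le\Psi(y)+C\varepsilon\qquad\text{for all }y\in\mathcal Y^q. \tag{A.4}$$

By (A.1), $(XPX^T)^{-1}\le\kappa I$ with $\kappa=(1+C\sqrt\varepsilon)/m$. For $0\le t\le1$, define
$$\mu_i(t)=\lambda_i\big(R(I+t\kappa X^TX)R\big),\qquad \rho(t)=\rho_se^{2\varepsilon_st}.$$
Then $\rho(1)=\rho_{s+1}$, and (3.2) and (3.3) give $\mu_i'\le\mu_i(1)+\kappa$. The term $\kappa$ contributes at most $\kappa/\rho_s\le2\varepsilon^6$ to $V_{s+1}$.

By Rellich's theorem [21, Ch. II], the $\mu_i(t)$ are piecewise analytic. For almost every $t$, their derivatives are $\kappa|XRw_i|^2$, where the $w_i$ are corresponding orthonormal eigenvectors. Put
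$$y_i=\frac{Rw_i}{\sqrt{\rho(t)+\mu_i(t)}},\qquad \sigma_i=\frac{\mu_i(t)}{\rho(t)+\mu_i(t)} .$$
We have $y_i\in\mathcal Y$, because $R=Q^{1/2}(\rho_sI+R^2)^{1/2}$ and $\rho_s+|Rw_i|^2\le\rho(t)+\mu_i(t)$. The matrix with entries $y_i^T(I+t\kappa X^TX)y_l$ equals $\operatorname{diag}(\sigma)$, so (A.3) gives the condition on the Gram matrix. The conditions on $\sigma$ hold by construction. Finally,
$$\frac{d}{dt}\sum_ip_i\ln\Big(1+\frac{\mu_i(t)}{\rho(t)}\Big)=\kappa\sum_ip_i|Xy_i|^2-2\varepsilon_s\sum_ip_i\sigma_i .$$
Since $\kappa b=\varepsilon_s(1+O(\sqrt\varepsilon))$, applying (A.4) and integrating proves (A.2). ∎

**Lemma 4:** *W.h.p., (A.1) and (A.2) hold for all $s<\bar s$, and the following hold as well.*

*(i) For all $k\ge k_{s_0}$ and $v\in\mathbb R^n$,*
$$|v|_\infty^2\le\nu_n\big(|v|^2+\rho_{s_0}|A_kv|^2\big),\qquad \nu_n=C/(\varepsilon s_0)\to0. \tag{A.5}$$

*(ii) At time $k_s$, for $2s_0\le s\le\bar s$, we have $\mu_q\ge n/(10m_s^2)$.*

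*Proof:* Lemma 2 gives
$$N(\rho_s)\le2L\max(1,\zeta_{k_s}/\rho_s)\le3\varepsilon^6m_s .$$
Thus Lemma 3 applies to each of the $O(\ell/\varepsilon)$ blocks, and the failure probabilities sum to $o(1)$.

(i) Fix a block and a coordinate $j$. Let $v$ be the $j$th column of $G=G(\rho_s)$, so that $|v|\ge G_{jj}$. By (P2), at each step all $K$ candidates satisfy $\langle v,x\rangle^2\ge|v|^2/2$ with probability at least $c$. Chernoff's inequality gives $|Xv|^2\ge cbG_{jj}^2$ except with probability $e^{-cb}$. W.h.p. this holds for all coordinates and blocks.

Since $\rho_{s+1}\ge\rho_s$, the Woodbury identity gives
$$G'(\rho_{s+1})\le G-GX^T(\rho_s^{-1}I+XGX^T)^{-1}XG .$$
By (A.1) and $\rho_s^{-1}\le m$, the new diagonal entry is at most $G_{jj}-c\varepsilon G_{jj}^2$. Its reciprocal therefore increases by at least $c\varepsilon$ in each block, and $G_{jj}\le\nu_n$ at time $k_{s_0}$. Now use $v_j^2\le G_{jj}\,v^TG^{-1}v$, valid for every $v$, and the monotonicity of $|A_kv|$ in $k$.

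(ii) Consider a block starting at $k\ge n/2$, and let $F=Q_k(\zeta_k)$. Then $R^2\ge\zeta_kF$, and Lemma 2 gives $L/3\le\operatorname{tr}F\le2L$. By Lemma 1 with $b=q$ and $t=2\ell$, the first $q$ rows $X_q$ of the block satisfy $X_qFX_q^T\ge(L/4)I$ except with probability $n^{-2}$. Equations (3.2), (3.3) and (A.1) then give
$$\mu_q'\ge\frac{\lambda_q(XR^2X^T)}{2m}\ge\frac{\zeta_kL}{8m}=\frac n{8m^2}\ge\frac n{10m'^2}.\qquad∎$$

The last lemma treats the end of the window.

**Lemma 5:** *Let $k\ge k_{s_0}$ be deterministic, with $m=n-k\ge2$. Suppose that $A_k$ has full row rank and that (A.5) holds at time $k_{s_0}$. For every $\delta>0$, with conditional probability at least $1-\delta-o(1)$,*
$$\Xi_{n+q-1}^2\le m^{C_\delta}S_k .$$

*Proof:* For large $n$ we have $\rho_{s_0}\le1$. By (A.5), every unit vector $v$ with $|A_tv|\le1$ for some $t\ge k$ has $|v|_\infty=o(1)$.

We first claim that, for some $a=a(\delta)>0$, with probability at least $1-\delta/3-o(1)$,
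$$|P_tx_{t+1}|^2\ge a(n-t),\qquad k\le t<n. \tag{A.6}$$
Indeed, for $a\le1/2$, Lemma 1 bounds the probability of a first failure at time $t$ by $Ce^{-c(n-t)}$. This handles all but a bounded number of final steps. For each of those, apply the second part of (P2) to a unit kernel vector and to each of the $K$ candidates.

At time $t$, split $R^2=R_1^2+R_2^2$ spectrally, where $R_1^2$ carries the first $q-1$ eigenvalues. Since $\Pi R_1^2\Pi^T$ has rank at most $q-1$, Weyl's inequality, (3.2) and (3.3) give
$$S_{t+1}\le S_t\Big(1+\frac{\psi_t}{|P_tx_{t+1}|^2}\Big),\qquad \psi_t=\frac{|R_2x_{t+1}|^2+1}{S_t}.$$
Set $\psi_t=0$ once full row rank has failed. Then $E[\psi_t\mid\mathcal G_t]\le K$. Markov's inequality for $\sum_t\psi_t/(n-t)$, together with (A.6), yields $S_n\le m^{C_\delta}S_k$ outside a further event of probability $\delta/3$.

At time $n$, let the columns of $U$ be orthonormal eigenvectors of $R^2$ for the $r\le q-1$ eigenvalues above $S_n$. If $r=0$, we are done. Otherwise, let $R_\perp$ be the remaining spectral part of $R$, so that $|R_\perp|_F^2\le qS_n$. Let $X$ contain the next $r$ selected rows. Conditionally on $\mathcal G_n$,
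$$E|XR_\perp|_F^2\le CS_n,\qquad E|XU|_F^2\le C .$$
The distance of a row $x^TU$ from the span of the preceding rows of $XU$ is at least $|\langle Uu,x\rangle|$, where $u$ is a unit vector orthogonal to those rows. Since $|A_nUu|\le1$, we have $|Uu|_\infty=o(1)$. Thus (P2) bounds these distances, and hence $|\det XU|$, from below. Outside an event of probability $\delta/3+o(1)$, we conclude that
$$|(XU)^{-1}|\le C_\delta,\qquad |XR_\perp|\le C_\delta\sqrt{S_n}.$$

Every $v$ can be written as $v=Uu+R_\perp w$ with $u\in\mathbb R^r$ and $|w|\le|A_nv|$. Then $|u|\le C_\delta(|Xv|+|XR_\perp||w|)$, and so $|v|\le C_\delta\sqrt{S_n}\,|A_{n+q-1}v|$. ∎

## APPENDIX B: PROOF OF THEOREM 1

Let $p$ attain the minimum in (3.1). We work on the events of Lemmas 2 and 4.

*Part (a).* Consider a block with $s_0\le s<\bar s$, and a pair $(y,\sigma)$ admissible in (A.2). Since $Q\le G$,
$$|y_i|^2+\rho_s|Ay_i|^2=y_i^TG^{-1}y_i\le1 .$$
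Hence (A.5) gives $|y_i|_\infty^2\le\nu_n$. By (P3) and a subsequence argument, $\Psi(y)$ differs from its Gaussian counterpart by $o(1)$, uniformly in $y$. The square roots of the Gram matrix and of $\operatorname{diag}(\sigma)$ differ by at most $C\sqrt\varepsilon$. With $\sigma_{q+1}=0$, it follows for large $n$ that
$$\begin{aligned}\Psi(y)-2\sum_ip_i\sigma_i&\le E\max_j\sum_ip_i\sigma_i(g_{ij}^2-2)+C\sqrt\varepsilon\\&\le\sum_{r=1}^q(\sigma_r-\sigma_{r+1})\Phi_r(p)+C\sqrt\varepsilon\ \le\ H+C\sqrt\varepsilon .\end{aligned}$$

For $s<s_0$ we use $\Psi\le K$, so these blocks contribute $o(\ell)$ to the potential. Summing (A.2) from $V_0=0$ gives $V_{\bar s}\le(H+C\sqrt\varepsilon)\ell$. At time $k=k_{\bar s}$, therefore,
$$\mu_q\le\rho_{\bar s}e^{V_{\bar s}}\le n^{1+H+C\sqrt\varepsilon}.$$
By Lemma 2,
$$S_k\le1+(\mu_q+\zeta_k)N_k(\zeta_k)\le1+2L(\mu_q+n).$$
Since $m_{\bar s}\le2\ell^{10}$, Lemma 5 gives $\Xi_W^2\le n^{1+H+C\sqrt\varepsilon+o(1)}$ with probability at least $1-\delta-o(1)$. As $\varepsilon$ and $\delta$ can be taken arbitrarily small, part (a) follows.

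*Part (b).* It suffices to find, at time $k=k_{\bar s}$, a $q$-dimensional subspace $\mathcal E$ of the row space on which
$$|A_kv|^2\le n^{-1-H+C\sqrt\varepsilon}|v|^2. \tag{B.1}$$
Indeed, (B.1) then holds on $\mathcal E\oplus\ker A_k$, which has dimension $m+q$. The remaining $m+q-1$ rows of $A_W$ annihilate some nonzero vector of this space.

If $H=0$, Lemma 4(ii) supplies $\mathcal E$. Suppose that $H>0$.

By Lemma 4(ii), every appended column lies in the row space and satisfies $|Az_r|\le1$. By (3.3), the updates preserve $|AZ|_F$, so $|AZ|_F^2\le q$ throughout. For large $n$, appended columns have squared length at least $n/(10m_{2s_0}^2)\ge\rho_{s_0}$. The updates never decrease the least eigenvalue of $Z^TZ$, so $|z_i|^2\ge\rho_{s_0}$ throughout. Consequently, (A.5) gives
$$|u_i|_\infty^2\le(1+q)\nu_n .$$

Consider a block of phase $r$ with $b$ steps, and let $U=[u_1,\dots,u_r]$. Conditionally on the start of the block, the vectors $U^Tx_k$ are i.i.d. if ties are broken by the least index. By (P3), their second-moment matrix is $\operatorname{diag}(v_{r1},\dots,v_{rr})+o(1)$. Here we use that the Gaussian maximizer is almost surely unique, and that the off-diagonal Gaussian moments vanish by sign symmetry.

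By Chebyshev's inequality, $(XU)^TXU/b$ is within $\varepsilon$ of its mean except with probability $C/(\varepsilon^2b)$. These probabilities sum to $o(1)$ over the blocks. Together with (A.1), this gives
$$I+(XU)^T(XPX^T)^{-1}XU\ge\operatorname{diag}\big(e^{\varepsilon_s(v_{ri}-C\sqrt\varepsilon)}\big).$$
By (3.3),
$$(\Pi Z)^T\Pi Z\ge\operatorname{diag}\big(|z_i|^2e^{\varepsilon_s(v_{ri}-C\sqrt\varepsilon)}\big).$$
Monotonicity of eigenvalues and the choice of $O$ show that $\ln|z_i|^2$ increases by at least $\varepsilon_s(v_{ri}-C\sqrt\varepsilon)$.

When $z_i$ is appended, $\ell^{-1}\ln|z_i|^2=-1+2\sum_{r<i}\tau_r+o(1)$. At the end of the last phase, (3.4) therefore gives
$$\frac{\ln|z_i|^2}{\ell}\ge-1+2\sum_{r<i}\tau_r+\sum_{r\ge i}\tau_rv_{ri}-C\sqrt\varepsilon\ge1+H-C\sqrt\varepsilon .$$
The columns of $Z$ are orthogonal and $|AZ|^2\le q$. Hence their span satisfies (B.1). ∎

## APPENDIX C: PROOFS OF THEOREMS 2 AND 3

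*Proof of Theorem 2:* Take $q=1$. Using $\max(a,b)=a+b-\min(a,b)$ and (P2), we have $\Psi(y)\le(2-c)|y|^2$ for every $y$. Thus (A.2) implies
$$V_{s+1}-V_s\le\varepsilon_s\Big(-\frac{c\,\mu_1}{\rho_{s+1}+\mu_1}+C\sqrt\varepsilon\Big).$$
Fix a small $\varepsilon$. If $\mu_1\ge\rho_s$, the right-hand side is negative. Otherwise, $V_{s+1}\le\ln2+C\varepsilon\le1$. Hence $V_s\le1$ implies $V_{s+1}\le1$.

Continue the blocks beyond $\bar s$, up to the first $s$ with $m_s\le2m_*$, where $m_*$ is a large constant. We show by induction that $V_s\le1$ at the start of every block and that $mS_k\le2n$ at every step.

At the start of a block, the second hypothesis gives $N(\rho_s)\le S_k/\rho_s\le2\varepsilon^6m$, so Lemma 3 applies. On its event, $V_{s+1}\le1$. Since $\mu_1$ is nondecreasing, $\mu_1\le4\varepsilon^{-6}n/m^2$ at every step of the block.

For a single step, (3.2) and (3.3) give $S_{k+1}=S_k+(|Rx|^2+1)/|Px|^2$. Apply Lemma 1 to $R^2$ and $P$, with $b=1$ and $t=2\ln m$. Except with probability $2m^{-2}$,
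$$|Rx|^2+1\le S_k+C\big(\sqrt{t\mu_1S_k}+t\mu_1\big),\qquad |Px|^2\ge m-C\sqrt{m\ln m}.$$
Inserting the bounds on $\mu_1$ and $S_k$, we obtain
$$\frac{(m-1)S_{k+1}}n\le\frac{mS_k}n+C_\varepsilon m^{-3/2}\sqrt{\ln m}.$$
The initial value of $mS_k/n$ is $1$. For large $m_*$, the increments sum to less than $1$, which closes the induction.

The total failure probability is at most $\sum_{m\ge m_*}(2m^{-2}+Ce^{-c\varepsilon^3m})$, which is below $\delta/3$ for large $m_*$. At the final time, $m\le2m_*$ and $S_k\le n$. Lemma 4(i) and Lemma 5, with $\delta/3$ in place of $\delta$, complete the proof. ∎

*Proof of Theorem 3:* A rule that prefers candidates with equal first two entries gives the lower bound. If $K>1.1\log_2W$, this bound is $1-o(1)$ and nothing remains to be proved. Assume therefore that $K\le1.1\log_2W=O(\ell)$.

Let $h=\lceil\ell^6\rceil$, and call a subspace *narrow* if it is supported on at most $h$ coordinates. Suppose that $\ker A_n$ is not narrow. Then every earlier kernel contains a vector with more than $h$ nonzero entries, and one of the first $n$ steps fails to increase the rank. By (P4), this has probability at most
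$$K\sum_{m\ge1}\min(2^{-m},h^{-1/2})=o(1).$$
So w.h.p. $\ker A_W$ is narrow.

If this kernel is nontrivial, take a nonzero vector $v$ in it with minimal support, of size $t\le h$. The corresponding $t$ columns have rank $t-1$. Hence $v$ is determined, up to scale, by its support and by $t-1$ sign vectors of length $t$. It therefore lies on one of $\exp(O(\ell^{12}))$ deterministic lines.

Call a line *special* if it is spanned by the sum or the difference of two distinct coordinate vectors. By (P4), a candidate is orthogonal to any given non-special line with probability at most $3/8$. Such a line can lie in $\ker A_W$ only if every step offers a candidate orthogonal to it. This has probability at most
$$\big(1-(5/8)^K\big)^W\le\exp(-W^{1/4}),$$
because $1.1\log_2(8/5)<3/4$. By a union bound, w.h.p. $\ker A_W$ is trivial or contains a special line.

Let $W_0=\lceil W/\ell\rceil$. A candidate is orthogonal to two given distinct special lines with probability at most $1/4$. Since $1.1\log_2(4/3)<1/2$, the probability that $\ker A_{W_0}$ contains two special lines is at most
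$$n^4\exp\big(-W_0(3/4)^K\big)\le n^4\exp(-W^{1/2}/\ell)=o(1).$$
A single remaining special line is $\mathcal G_{W_0}$-measurable. It survives the other steps with conditional probability at most $(1-2^{-K})^{W-W_0}$. Finally, this equals $(1-2^{-K})^W+o(1)$, because $a^{1-W_0/W}-a\to0$ uniformly for $a\in[0,1]$. ∎
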